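\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\X}{{\cal X}}
\newcommand{\U}{{\cal U}}
\newcommand{\R}{{\cal R}}
\newcommand{\T}{{\cal T}}
\newcommand{\cM}{{\mathfrak M}}
\newcommand{\VaR}{{\sf V@R}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbe}{{\mathbb E}}
\newcommand{\e}{\varepsilon}
\newcommand{\ba}{\bar{\alpha}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\pr}{{\rm pr}}

\title{\bf Minimax sample complexity of Stochastic Optimal Control with nested Value-at-Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

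\begin{document}
\maketitle

\begin{abstract}
We determine how many observations of the noise are needed in discounted Stochastic Optimal Control with the nested Value-at-Risk criterion and Lipschitz data. For every noise distribution, the error is bounded from above and below in terms of one geometric characteristic of that distribution. No assumption is made about the value function. For distributions satisfying a Cheeger inequality we find the minimax rate, and Sample Average Approximation attains it. The rate changes at $\beta L=1$, where $\beta$ is the discount factor and $L$ is the Lipschitz constant of the dynamics. Above this threshold it equals $(\log N/N)^{\gamma/2}$ with $\gamma=\log(1/\beta)/\log L$. In particular, for $L>1$ every method needs a sample exponential in $(1-\beta)^{-1}$, even for a scalar system with Gaussian noise. We also characterize the law invariant risk functionals, convex or not, for which a polynomial sample is enough.
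\end{abstract}

\section{Introduction}

This paper is concerned with the amount of data needed to solve a risk averse Stochastic Optimal Control (SOC) problem. The costs and the dynamics are known, and the distribution of the noise is observed through a sample of size $N$. The usual method is Sample Average Approximation (SAA), which solves the Bellman equation of the empirical distribution. In the risk neutral case its error is typically of order $N^{-1/2}$; see \cite{SC}, and \cite{MS,CIM} for functional limit theorems. Sample sizes polynomial in the horizon are obtained in \cite{CL} for a class of risk measures applied to the total cost. For nested risk measures, lower bounds are available for finite Markov Decision Processes with convex functionals, such as the Average Value-at-Risk \cite{DKZ}, optimized certainty equivalents \cite{MT} and the entropic risk measure \cite{BMT}.

Less is known about the nested Value-at-Risk, which is not convex. In economics this criterion appears as the dynamic quantile model \cite{dCG}. Its sample complexity in SOC was studied by Shapiro and Li \cite{SL}. For finitely supported noise they prove a bound which is almost linear in $(1-\beta)^{-1}$. For continuous noise they indicate, in \cite[Remark 3.2]{SL}, that a given relative accuracy could be reached with a sample size insensitive to $\beta$. That argument needs $\beta L<1$, together with a growth condition on the distribution of a random variable built from the unknown value function. They point out that this condition is hard to check, and that even the existence of the respective density is open. It was therefore unclear which continuous distributions admit a guarantee, what happens for $\beta L\ge 1$, and whether another method could do better than SAA.

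We answer these questions as follows.
\begin{itemize}
\item For an {\em arbitrary} noise distribution we compute exactly the worst case sensitivity of the value function to the risk level (Theorem \ref{th-level}). This gives an upper bound for SAA, a lower bound of the same form for all methods, and a necessary and sufficient condition for consistency (Theorems \ref{th-upper} and \ref{th-lower}, Corollary \ref{cor-cons}).
\item Under a Cheeger inequality, which holds for every log-concave distribution, we determine the minimax sample complexity of estimating the value function, up to absolute constants in the sample size and in the accuracy (Theorem \ref{th-minimax}). For $\beta L>1$, accuracy $\e$ requires a sample of order $\e^{-2/\gamma}\log(1/\e)$, and the exponent $2/\gamma$ grows linearly in $(1-\beta)^{-1}$. The same order in $\e$ is necessary and sufficient for finding an $\e$-optimal stationary policy.
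\item For $L>1$, a law invariant risk functional has sample complexity polynomial in $(1-\beta)^{-1}$ and $\e^{-1}$ if and only if it satisfies a H\"older condition in the Kolmogorov distance (Theorem \ref{th-general}). Convexity is neither necessary nor sufficient.
\end{itemize}

Several ingredients come from earlier work. The number $\gamma$ is the known H\"older exponent of value functions of Lipschitz systems \cite{MMR,HP}, and a deterministic truncated linear system is used in \cite{MMR} to show that it is sharp. The accumulation of one step errors according to the sums $1+L+\cdots+L^t$ is standard (e.g., \cite{AML}). Comparison of an empirical problem with true problems at nearby risk levels is used for chance constraints in \cite{LA}. Our characteristic of the noise is a version of Gromov's separation distance \cite{Gr}, and the lower bounds use the classical reduction to hypothesis testing \cite{Ts}.

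Throughout, $[z]_+:=\max\{z,0\}$ and $\|\cdot\|_\infty$ is the sup-norm. The noise space $\bbr^d$ has the Euclidean norm, while states and controls may have any norms. We write $P^N$ for the law of an iid sample of size $N$ from $P$, and $P_N$ for the empirical measure. The total variation distance is $\sup_A|P(A)-P'(A)|$. An {\em estimator} is any measurable function of the sample; it may depend on all data of the problem other than $P$. The symbol $\asymp$ means equality up to positive constant factors.

\section{Risk averse Stochastic Optimal Control}

Let $P$ be a probability measure on a closed set $\Xi\subset\bbr^d$. Let $\R^P$ be a functional on bounded random variables which is monotone and satisfies $\R^P(Z+z)=\R^P(Z)+z$ for $z\in\bbr$, and $\R^P(0)=0$. Such a functional is $1$-Lipschitz in the sup-norm. For $\beta\in(0,1)$ put $H:=(1-\beta)^{-1}$. The nested risk averse problem of \cite[Section 3.1]{SL} is described by the Bellman equation
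\begin{equation}\label{bell}
V(x)=\min_{u\in\U}Q(x,u),\qquad Q(x,u):=\R^P\big[c(x,u,\xi)+\beta V(\Phi(x,u,\xi))\big].
\end{equation}

\begin{assumption}\label{ass}
The sets $\X\subset\bbr^n$ and $\U\subset\bbr^m$ are nonempty and compact, with diameters at most $D$, where $D\ge1$. For some $L>0$, the mappings $c:\X\times\U\times\Xi\to[0,1]$ and $\Phi:\X\times\U\times\Xi\to\X$ satisfy
\[
\max\big\{|c(x,u,\xi)-c(x',u',\xi')|,\ \|\Phi(x,u,\xi)-\Phi(x',u',\xi')\|\big\}\le L\|x-x'\|+\|u-u'\|+\|\xi-\xi'\|.
\]
\end{assumption}

By a {\em problem} we always mean one satisfying this assumption. Bounded Lipschitz data can be put in this form by normalizing the cost and changing the units of $x,u,\xi$. These operations do not change the Lipschitz constant $L$ of $\Phi$ in the state. Compared with \cite[Assumption 3.1]{SL} we add Lipschitz continuity in $\xi$, which is automatic for finite $\Xi$.

Denote $Z^g_{x,u}(\xi):=c(x,u,\xi)+\beta g(\Phi(x,u,\xi))$. The operator $\T g(x):=\min_u\R^P[Z^g_{x,u}]$ is a monotone $\beta$-contraction of the space of continuous functions on $\X$. Hence \eqref{bell} has a unique continuous solution, $0\le V\le H$, and $Q$ is continuous.

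Until Section \ref{sec-general} the functional of interest is
\[
\VaR_a^P(Z):=\inf\{z:P(Z\le z)\ge1-a\},\quad a\in(0,1).
\]
It follows from this definition that
\begin{equation}\label{facts}
\begin{gathered}
\VaR_a^P(Z)\le z\iff P(Z>z)\le a,\qquad P\big(Z\ge\VaR_a^P(Z)\big)\ge a,\\
P(Z\ge z)>a\ \Longrightarrow\ \VaR_a^P(Z)\ge z.
\end{gathered}
\end{equation}
We write $\T_a,V_a,Q_a$ for the objects corresponding to $\VaR_a^P$. The level of the problem to be solved is $\alpha$, so that $V=V_\alpha$ and $Q=Q_\alpha$, and we set $\ba:=\min\{\alpha,1-\alpha\}$. A {\em policy} is a Borel mapping $\pi:\X\to\U$. Its nested risk $J_\pi\ge V$ is the unique bounded Borel solution of $J_\pi(x)=\VaR^P_\alpha[Z^{J_\pi}_{x,\pi(x)}]$.

Our bounds are composed of two functions. The first depends only on the noise:
\begin{equation}\label{delta}
\Delta_P(a,b):=\sup\big\{\VaR_a^P(f)-\VaR_b^P(f):\ f:\Xi\to\bbr\text{ is $1$-Lipschitz}\big\},\quad 0<a\le b<1.
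\end{equation}
It is finite, since both quantiles lie between the extreme values of $f$ on any compact set of probability greater than $\max\{b,1-a\}$. We abbreviate $\Delta_P(\eta):=\Delta_P(\alpha-\eta,\alpha+\eta)$. The second function depends only on $\beta$ and $L$:
\begin{equation}\label{psi}
\Psi(r):=\sum_{t=0}^\infty\beta^t\min\{1,\ r(1+L+\cdots+L^t)\},\quad r\ge0.
\end{equation}
It is continuous, nondecreasing and concave, with $\Psi(0)=0$ and $\Psi(r)\ge Hr$ for $r\le1$. If $\beta L<1$, then
\begin{equation}\label{psilin}
\Psi(r)\le\frac{r}{(1-\beta)(1-\beta L)}.
\end{equation}
For $L>1$ and $r\in(0,1]$, put $\gamma:=\log(1/\beta)/\log L$ and $t_r:=\lceil\log(1/r)/\log L\rceil$. Then $\omega(r)\le\Psi(r)\le\frac{L}{L-1}\omega(r)$, where
\begin{equation}\label{omega}
\omega(r):=\sum_{t=0}^\infty\beta^t\min\{1,L^tr\}=r\sum_{t<t_r}(\beta L)^t+H\beta^{t_r}\ \ge\ \beta Hr^\gamma.
\end{equation}
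Thus, for fixed $\beta,L$ and $r\downarrow0$,
\begin{equation}\label{regimes}
\Psi(r)\asymp r\ \text{ if }\beta L<1,\qquad \Psi(r)\asymp r\log(1/r)\ \text{ if }\beta L=1,\qquad\Psi(r)\asymp r^\gamma\ \text{ if }\beta L>1.
\end{equation}

\subsection{Sensitivity to the risk level}

To compare two value functions we evaluate them at different states. This avoids the loss of a factor $H$ which can occur in the usual contraction estimate. For $r,s\ge0$ define
\[
G_r(s):=\sum_{t=0}^\infty\beta^t\min\{1,\ L^{t+1}s+r(1+L+\cdots+L^t)\}.
\]
The function $G_r$ is nondecreasing, $G_r(0)=\Psi(r)$, and
\begin{equation}\label{grec}
G_r(s)=\min\{1,Ls+r\}+\beta G_r(Ls+r).
\end{equation}

\begin{lemma}\label{lem-step}
Let $\X'\subset\X$, and suppose that $g(y)-g'(y')\le G_r(\|y-y'\|)$ for all $y\in\X$ and $y'\in\X'$. If $y'\in\X'$ and $\|u-u'\|+\|\xi-\xi'\|+\|y'-\Phi(x',u',\xi')\|\le r$, then
\[
Z^g_{x,u}(\xi)-\big[c(x',u',\xi')+\beta g'(y')\big]\le G_r(\|x-x'\|).
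\]
The same holds with absolute values of the differences in both the hypothesis and the conclusion.
\end{lemma}

\begin{proof}
Let $s:=\|x-x'\|$. The two costs differ by at most $\min\{1,Ls+r\}$, and $\|\Phi(x,u,\xi)-y'\|\le Ls+r$. Now apply \eqref{grec}.
\end{proof}

The following scalar problems turn out to be extremal. Let $r>0$, and let $f:\U\times\Xi\to[0,r]$ be $1$-Lipschitz in each argument. Set
\begin{equation}\label{scalar}
\X:=[0,1],\qquad c(x,u,\xi)=\Phi(x,u,\xi):=\min\{1,\ Lx+f(u,\xi)\}.
\end{equation}
When $f$ depends only on $\xi$, we take $\U$ to be a single point. Define $y_0:=0$ and $y_{t+1}:=\min\{1,Ly_t+r\}$. Then $y_{t+1}=\min\{1,r(1+\cdots+L^t)\}$. Indeed, these increasing sums can exceed $1$ only if $L+r>1$, and in that case $y_t$ stays at $1$ after reaching it. Consequently $\sum_t\beta^ty_{t+1}=\Psi(r)$.

\begin{lemma}\label{lem-scalar}
For problem \eqref{scalar} the following holds.
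\begin{itemize}
\item[\rm(i)] If $P(f(u,\cdot)>0)\le a$ for some $u$, then $V_a(0)=0$.
\item[\rm(ii)] If $P(f(u,\cdot)=r)>a$ for all $u$, then $V_a(0)\ge\Psi(r)$.
\item[\rm(iii)] If $P(f(\pi(y_t),\cdot)=r)>\alpha$ for $t=0,...,T-1$, then $J_\pi(0)\ge\Psi(r)-H\beta^T$.
\end{itemize}
\end{lemma}

\begin{proof}
We use \eqref{facts}. In case (i) it gives $0\le V_a(0)\le\beta V_a(0)$. In case (ii) it gives $V_a(y_t)\ge y_{t+1}+\beta V_a(y_{t+1})$ for all $t$, and we iterate. In case (iii) the same inequality holds for $J_\pi$ and $t<T$, so $J_\pi(0)\ge\sum_{t<T}\beta^ty_{t+1}$.
\end{proof}

\begin{theorem}\label{th-level}
For every $P$, every problem and $0<a\le b<1$,
\begin{equation}\label{level}
0\le Q_a-Q_b\le\Psi(\Delta_P(a,b)).
\end{equation}
Moreover, the supremum of $\|V_a-V_b\|_\infty$ over all problems with given $\beta$ and $L$ is equal to $\Psi(\Delta_P(a,b))$.
\end{theorem}

\begin{proof}
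Since $\T_a\ge\T_b$, we have $V_a\ge V_b$ and $Q_a\ge Q_b$. Let $r:=\Delta_P(a,b)$, and consider continuous functions $g,g'$ such that
\begin{equation}\label{rel}
g(x)-g'(x')\le G_r(\|x-x'\|),\quad x,x'\in\X.
\end{equation}
Fix $x,x',u$. Put $\nu:=\VaR^P_b[Z^{g'}_{x',u}]$ and $A:=\{Z^{g'}_{x',u}\le\nu\}$. The set $A$ is closed and $P(A)\ge1-b$. Hence the $1$-Lipschitz function $f:=\dist(\cdot,A)$ has $\VaR^P_b(f)=0$, and so $\VaR^P_a(f)\le r$. That is, with probability at least $1-a$ there is $\xi'\in A$ with $\|\xi-\xi'\|\le r$. For such $\xi$, Lemma \ref{lem-step} gives $Z^g_{x,u}(\xi)\le\nu+G_r(\|x-x'\|)$. Therefore
\begin{equation}\label{relq}
\VaR_a^P[Z^g_{x,u}]-\VaR_b^P[Z^{g'}_{x',u}]\le G_r(\|x-x'\|).
\end{equation}
Minimization over $u$ shows that the pair $(\T_ag,\T_bg')$ again satisfies \eqref{rel}. Starting from $(0,0)$ and passing to the limit, we obtain \eqref{rel} for $(V_a,V_b)$. Then \eqref{relq} with $x=x'$ is \eqref{level}, and the same bound for $V_a-V_b$ follows.

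For the last assertion, let $0<r<\Delta_P(a,b)$. Choose a $1$-Lipschitz $f_0$ with $\VaR_a^P(f_0)>\VaR_b^P(f_0)+r$, and set $f:=\min\{r,[f_0-\VaR_b^P(f_0)]_+\}$. By \eqref{facts},
\begin{equation}\label{witness}
f:\Xi\to[0,r]\text{ is $1$-Lipschitz},\qquad a<P(f=r)\le P(f>0)\le b.
\end{equation}
By Lemma \ref{lem-scalar}, problem \eqref{scalar} has $V_b(0)=0$ and $V_a(0)\ge\Psi(r)$. It remains to let $r\uparrow\Delta_P(a,b)$.
\end{proof}

\section{Sample complexity}

Let $\hat V_N$ and $\hat Q_N$ solve \eqref{bell} with $P_N$ in place of $P$. Let $\hat\pi_N$ be a Borel selection of minimizers of $\hat Q_N(x,\cdot)$, which exists by continuity and compactness.

In the proofs we use a finite approximation of the problem. Given $r>0$, let $\zeta:=r/(L+2)$, and let $\bar\X\subset\X$ and $\bar\U\subset\U$ be maximal $\zeta$-separated sets. They are $\zeta$-nets, and comparison of volumes gives
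\[
|\bar\X|\,|\bar\U|\le M(r):=\big(1+2D(L+2)/r\big)^{n+m}.
\]
Let $\pr:\X\to\bar\X$ be a Borel nearest point mapping. The {\em finite model} has states $\bar\X$, controls $\bar\U$, cost $c$ and dynamics $\pr\circ\Phi$. Its value functions are marked with a bar.

\begin{lemma}\label{lem-net}
For every $P$ and every functional $\R^P$ as in \eqref{bell}, if $\bar x\in\bar\X$ and $\bar u\in\bar\U$ are within distance $\zeta$ of $x$ and $u$, respectively, then $|V(x)-\bar V(\bar x)|\le\Psi(r)$ and $|Q(x,u)-\bar Q(\bar x,\bar u)|\le\Psi(r)$.
\end{lemma}

\begin{proof}
Suppose that $|g(x)-\bar g(\bar x)|\le G_{2\zeta}(\|x-\bar x\|)$ on $\X\times\bar\X$, and let $\|u-\bar u\|\le\zeta$. Apply Lemma \ref{lem-step} with $\xi'=\xi$ and $y'=\pr(\Phi(\bar x,\bar u,\xi))$. It shows that the arguments of $\R^P$ in the two models differ by at most $G_{2\zeta}(\|x-\bar x\|)$, and hence so do their risks. Every $u\in\U$ has such a $\bar u$, and $\bar\U\subset\U$. Thus the assumed inequality is preserved by the two Bellman operators, and it holds for $(V,\bar V)$. Finally, $G_{2\zeta}(\zeta)\le\Psi(r)$ term by term, because $(L+2)\zeta=r$.
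\end{proof}

\subsection{Arbitrary distributions}

\begin{theorem}\label{th-upper}
Let $P$ be arbitrary, $r>0$, $\delta\in(0,1)$, $\eta\in(0,\ba/2]$ and
\[
N\ge3\ba\,\eta^{-2}\log\big(2M(r)/\delta\big).
\]
Put $\e:=\Psi(\Delta_P(\eta))+2\Psi(r)$. Then with probability at least $1-\delta$,
\begin{gather}
Q_{\alpha+\eta}-2\Psi(r)\le\hat Q_N\le Q_{\alpha-\eta}+2\Psi(r),\label{sandwich}\\
\|\hat V_N-V\|_\infty\le\e,\qquad\|J_{\hat\pi_N}-V\|_\infty\le2H\e.\label{upper}
\end{gather}
\end{theorem}

\begin{proof}
Let $a:=\alpha-\eta$ and $b:=\alpha+\eta$. For $(x,u)\in\bar\X\times\bar\U$ put $\bar Z^a_{x,u}:=c(x,u,\cdot)+\beta\bar V_a(\pr(\Phi(x,u,\cdot)))$, and define $\bar Z^b_{x,u}$ in the same way. The sets
\[
A_{x,u}:=\{\bar Z^a_{x,u}>\bar Q_a(x,u)\},\qquad B_{x,u}:=\{\bar Z^b_{x,u}\ge\bar Q_b(x,u)\}
\]
do not depend on the sample. By \eqref{facts}, $P(A_{x,u})\le a$ and $P(B_{x,u})\ge b$. For $p\in\{a,b\}$, the relative entropy of the Bernoulli law with mean $\alpha$ with respect to the one with mean $p$ is
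\[
\int_\alpha^p\frac{t-\alpha}{t(1-t)}\,dt\ge\frac{\eta^2}{2(\ba+\eta)}\ge\frac{\eta^2}{3\ba}.
\]
By the Chernoff and union bounds, with probability at least $1-\delta$ we have $P_N(A_{x,u})\le\alpha<P_N(B_{x,u})$ for all $(x,u)\in\bar\X\times\bar\U$. On this event, \eqref{facts} gives
\begin{equation}\label{onestep}
\VaR_\alpha^{P_N}[\bar Z^a_{x,u}]\le\bar Q_a(x,u),\qquad\VaR_\alpha^{P_N}[\bar Z^b_{x,u}]\ge\bar Q_b(x,u).
\end{equation}
Thus the empirical Bellman operator $\bar\T$ of the finite model satisfies $\bar\T\bar V_a\le\bar V_a$ and $\bar\T\bar V_b\ge\bar V_b$. Since it is a monotone contraction, its fixed point lies between $\bar V_b$ and $\bar V_a$. By \eqref{onestep} again, the corresponding $Q$-function lies between $\bar Q_b$ and $\bar Q_a$. Lemma \ref{lem-net}, applied to $\VaR_\alpha^{P_N}$, $\VaR_a^P$ and $\VaR_b^P$, now yields \eqref{sandwich}.

Since $Q_b\le Q\le Q_a$, Theorem \ref{th-level} gives $\|\hat Q_N-Q\|_\infty\le\e$. This implies the first bound in \eqref{upper}, and also $Q(x,\hat\pi_N(x))\le V(x)+2\e$. Iterating the last inequality with the operator which defines $J_{\hat\pi_N}$, we obtain $J_{\hat\pi_N}\le V+2\e\sum_t\beta^t$.
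\end{proof}

We next show that $\Psi\circ\Delta_P$ also limits the accuracy of every other method. We use two standard tools.

\paragraph{Two point argument.}
Suppose that two laws of the sample are at total variation distance at most $1/3$, and that the corresponding values of a real parameter differ by at least $2\e$. Then under one of these laws any given estimator has error at least $\e$ with probability at least $1/3$. Indeed, the two events on which the error is less than $\e$ are disjoint, so they cannot both have probability greater than $2/3$ under their respective laws.

\paragraph{Tilting.}
Let $\eta\le\ba/2$, and let $A$ be a set whose probability $p:=P(A)$ satisfies $|p-\alpha|\le\eta$. We can change this probability to $p+\eta$, or to $p-\eta$, by multiplying $P$ by one constant on $A$ and by another on its complement. Since $\min\{p,1-p\}\ge\ba/2$, the resulting measure $P'$ satisfies
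\begin{equation}\label{tilt}
\Big|\frac{dP'}{dP}-1\Big|\le\frac{2\eta}{\ba},\qquad\chi^2:=\bbe^P\Big[\Big(\frac{dP'}{dP}-1\Big)^2\Big]=\frac{\eta^2}{p(1-p)}\le\frac{4\eta^2}{\ba}.
\end{equation}

\begin{theorem}\label{th-lower}
Let $P$ be arbitrary, $\eta:=\min\big\{\ba/2,\ \frac1{10}\sqrt{\ba/N}\big\}$ and $0<r<\Delta_P(\eta)$. There exist a problem with one state variable and a single control, and measures $P_-,P_+$ with $|dP_\pm/dP-1|\le2\eta/\ba$, such that the following holds. For every estimator of $V(0)$, under one of these two measures the error is at least $\Psi(r)/2$ with probability at least $1/3$.
\end{theorem}

\begin{proof}
Take problem \eqref{scalar} with $f$ from \eqref{witness}, where $a=\alpha-\eta$ and $b=\alpha+\eta$. Let $P_-$ be the tilt which lowers $P(f>0)$ by $\eta$, and let $P_+$ be the tilt which raises $P(f=r)$ by $\eta$. By Lemma \ref{lem-scalar}, $V(0)=0$ under $P_-$ and $V(0)\ge\Psi(r)$ under $P_+$. Relative entropy is at most $\chi^2$. So by Pinsker's inequality and \eqref{tilt}, each of $P_-^N,P_+^N$ is within total variation distance $\sqrt{2N\eta^2/\ba}<1/6$ of $P^N$. The two point argument completes the proof.
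\end{proof}

The measures $P_\pm$ are at total variation distance $\eta$ from $P$, so $\Delta_{P_\pm}(\eta')\le\Delta_P(\eta'+\eta)$ whenever $\eta'+\eta<\ba$. Hence near every $P$ the two theorems describe the error by the same function $\Psi\circ\Delta_P$. Apart from constants and the term $2\Psi(r)$, they differ by the factor $\sqrt{\log(2M(r)/\delta)}$ in its argument. Theorem \ref{th-minimax} will show that this factor cannot be dropped in general.

\begin{cor}\label{cor-cons}
The following are equivalent: {\rm(a)} for every problem, $\|\hat V_N-V\|_\infty\to0$ in probability; {\rm(b)} $\Delta_P(\eta)\to0$ as $\eta\downarrow0$; {\rm(c)} there are no Borel sets $A,B\subset\Xi$ at positive distance from each other with $P(A)=1-\alpha$ and $P(B)=\alpha$.
\end{cor}

\begin{proof}
Theorem \ref{th-upper} shows that (b) implies (a).

Suppose that (c) fails, with sets at distance $r>0$. Take problem \eqref{scalar} with $f:=\min\{r,\dist(\cdot,A)\}$. By Lemma \ref{lem-scalar}, $V(0)=0$, while $\hat V_N(0)\ge\Psi(r)$ whenever $P_N(B)>\alpha$. The probability of the latter event tends to $1/2$, so (a) fails.

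Suppose that (b) fails. By \eqref{witness}, there are $r>0$ and $1$-Lipschitz functions $f_j:\Xi\to[0,r]$ with $P(f_j=0)\to1-\alpha$ and $P(f_j=r)\to\alpha$. By the Arzel\`a--Ascoli theorem we may assume that $f_j\to f$ pointwise. The set $\{f=0\}$ contains $\limsup_j\{f_j=0\}$, and so has probability at least $1-\alpha$. Similarly $P(f=r)\ge\alpha$. These two sets are at distance at least $r$, so (c) fails.
\end{proof}

Condition (c) holds for every distribution with connected support. For finite support it is exactly the condition $\kappa_\alpha>0$ of \cite[Theorem 3.1]{SL}, and then $\Delta_P(\eta)=0$ for $\eta<\kappa_\alpha$.

\subsection{Continuous distributions}

For $h>0$, let $\cM_h$ be the class of probability measures on $\bbr^d$, with any $d$, which satisfy the Cheeger inequality
\begin{equation}\label{cheeger}
\liminf_{s\downarrow0}\frac{P(A^s)-P(A)}{s}\ge h\min\{P(A),1-P(A)\}\quad\text{for all Borel sets }A.
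\end{equation}
Here $A^s$ is the open $s$-neighborhood of $A$. Every log-concave distribution belongs to $\cM_h$ for some $h>0$ \cite{Bo}. A normal distribution with covariance $\sigma^2I$ has $h=\sqrt{2/\pi}/\sigma$ in every dimension. We need two facts from Bobkov and Houdr\'e \cite{BH}: the law on $\bbr$ with density $\frac\lambda2e^{-\lambda|t|}$ belongs to $\cM_\lambda$, and every finite power of a measure in $\cM_\lambda$ belongs to $\cM_{\lambda/(2\sqrt6)}$. It also follows directly from \eqref{cheeger} that
\begin{equation}\label{perturb}
P\in\cM_{3h}\ \text{ and }\ \tfrac12\le dP'/dP\le\tfrac32\quad\Longrightarrow\quad P'\in\cM_h.
\end{equation}

\begin{theorem}\label{th-minimax}
Let $h>0$.
\begin{itemize}
\item[\rm(i)] Let $P\in\cM_h$, $0<r\le2/h$, $\delta\in(0,1)$ and
\begin{equation}\label{nupper}
N\ge\frac{48}{\ba h^2r^2}\Big[(n+m)\log\Big(1+\frac{2D(L+2)}{r}\Big)+\log\frac2\delta\Big].
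\end{equation}
Then for every problem, with probability at least $1-\delta$,
\[
\|\hat V_N-V\|_\infty\le3\Psi(r)\quad\text{and}\quad\|J_{\hat\pi_N}-V\|_\infty\le6H\Psi(r).
\]
\item[\rm(ii)] Let $m\ge1$, $0<r\le\min\{(240h)^{-1},(16H)^{-4}\}$ and
\begin{equation}\label{nlower}
N\le\frac{m\log(1/(2r))}{30000\,\ba h^2r^2}.
\end{equation}
There is a problem with $\X=[0,1]$ and $\U=[0,1]^m$ with the following two properties. For every estimator $\tilde V$ there is $P\in\cM_h$ such that $|\tilde V-V(0)|\ge\Psi(r)/2$ with probability at least $1/3$. For every rule choosing a policy $\tilde\pi$ from the sample there is $P\in\cM_h$ such that $J_{\tilde\pi}(0)-V(0)\ge\Psi(r)/2$ with probability at least $1/3$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $\eta:=\ba hr/4\le\ba/2$. Let $f$ be $1$-Lipschitz with cumulative distribution function (cdf) $F$, and let $\nu_-:=\VaR^P_{\alpha+\eta}(f)$ and $\nu_+:=\VaR^P_{\alpha-\eta}(f)$. On $[\nu_-,\nu_+)$ we have $|F-(1-\alpha)|\le\eta$, and hence $\min\{F,1-F\}\ge\ba/2$. Since $\Xi\cap\{f\le z\}^s\subset\{f\le z+s\}$, inequality \eqref{cheeger} gives $F'\ge h\ba/2$ almost everywhere on this interval. The integral of the derivative of a nondecreasing function is at most its increment, so $(\nu_+-\nu_-)h\ba/2\le2\eta$. Thus $\Delta_P(\eta)\le r$, and Theorem \ref{th-upper} applies.

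(ii) We let the control choose one of many coordinates of the noise, at most one of which is favorable. Equip $\U$ with the max-norm. Let $u_1,...,u_d$ be the points of the grid $\U\cap(2r{\mathbb Z})^m$, so that $d\ge(2r)^{-m}$. Let $\mu$ have density $\frac\lambda2e^{-\lambda|t|}$ with $\lambda:=15h$, and let $P_0:=\mu^d$ on $\Xi:=\bbr^d$. Since $15/(2\sqrt6)>3$, we have $P_0\in\cM_{3h}$.

Put $\eta:=60\ba hr\le\ba/4$, and define $\nu$ by $\mu((\nu,\infty))=\alpha+\eta$. At a point where the upper tail of $\mu$ equals $p$, its density equals $\lambda\min\{p,1-p\}$. This is at most $30\ba h$ for $p\in[\alpha,\alpha+\eta]$. Since $30\ba hr=\eta/2$, it follows that
\begin{equation}\label{tail}
\mu([\nu+r,\infty))\ge\alpha+\eta/2>\alpha.
\end{equation}
For $j=1,...,d$, let $P_j$ be the tilt of $P_0$ which lowers the probability of $\{\xi^j>\nu\}$ to $\alpha$, where $\xi^j$ is the $j$th coordinate. By \eqref{tilt} and \eqref{perturb}, $P_j\in\cM_h$. Consider problem \eqref{scalar} with
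\[
f(u,\xi):=\min\Big\{r,\ \min_{1\le j\le d}\big([\xi^j-\nu]_++\|u-u_j\|\big)\Big\}.
\]
For each $u$ there is at most one index $i$ with $\|u-u_i\|<r$. If there is none, then $f(u,\cdot)\equiv r$. Otherwise $f(u,\xi)=r$ whenever $\xi^i\ge\nu+r$. Hence by \eqref{tail}, $P_0(f(u,\cdot)=r)>\alpha$ for all $u$, and
\begin{equation}\label{miss}
P_j(f(u,\cdot)=r)>\alpha\quad\text{whenever }\|u-u_j\|\ge r.
\end{equation}
Also $P_j(f(u_j,\cdot)>0)=\alpha$. By Lemma \ref{lem-scalar}, $V(0)\ge\Psi(r)$ under $P_0$, and $V(0)=0$ under each of $P_1,...,P_d$.

The likelihood ratios $\Lambda_j:=dP_j^N/dP_0^N$ depend on different coordinates, and so are independent under $P_0^N$. They have mean one. By \eqref{tilt} and \eqref{nlower}, their second moments under $P_0^N$ satisfy
\[
\bbe[\Lambda_j^2]\le\exp(4N\eta^2/\ba)=\exp(14400\,N\ba h^2r^2)\le d^{1/2}.
\]
Thus $d^{-1}\sum_j\Lambda_j$ has variance at most $d^{-1/2}$. The total variation distance between $P_0^N$ and the mixture $d^{-1}\sum_jP_j^N$ is therefore at most $\frac12d^{-1/4}\le1/3$. The two point argument, applied to $P_0^N$ and this mixture, proves the assertion about $\tilde V$.

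For policies, let $T:=\lceil H\log(2/r)\rceil$, so that $H\beta^T\le Hr/2\le\Psi(r)/2$. Since $H\le r^{-1/4}/16$ and $\log(2/r)\le2r^{-1/4}$, we have
\[
T\le2H\log(2/r)\le\tfrac14r^{-1/2}\le\tfrac49d^{1/2}.
\]
Let $I$ be the random set of indices $j$ such that $\|\tilde\pi(y_t)-u_j\|<r$ for some $t<T$. Then $|I|\le T$, and by the Cauchy--Schwarz inequality
\[
\frac1d\sum_{j=1}^dP_j^N(j\in I)=\bbe\Big[\frac1d\sum_{j\in I}\Lambda_j\Big]\le\Big(\frac Td\Big)^{1/2}d^{1/4}\le\frac23.
\]
So for some $j$ the event $\{j\notin I\}$ has $P_j^N$-probability at least $1/3$. On this event, \eqref{miss} and Lemma \ref{lem-scalar}(iii) give $J_{\tilde\pi}(0)\ge\Psi(r)/2$, while $V(0)=0$.
\end{proof}

Consider the class of problems with $n+m\le k$, where $k\ge2$, and take $m=k-1$ in (ii). Let $r$ be as in (ii), with also $r\le1/(D(L+2))$. The theorem says that estimating $V$ with accuracy of order $\Psi(r)$ and confidence $3/4$ requires, and is possible with,
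\[
N\asymp\frac{k\log(1/r)}{\ba h^2r^2}
\]
observations, all constants being absolute. Together with \eqref{regimes}, this gives the following minimax rates when all parameters other than $N$ are fixed:
\begin{equation}\label{rates}
\Big(\frac{\log N}{N}\Big)^{1/2}\ \text{ if }\beta L<1,\qquad\frac{(\log N)^{3/2}}{N^{1/2}}\ \text{ if }\beta L=1,\qquad\Big(\frac{\log N}{N}\Big)^{\gamma/2}\ \text{ if }\beta L>1.
\end{equation}
These rates hold both for values and for policies, and SAA attains them. For policies a factor of order $H$ remains between the constants in the two bounds.

The lower bound in (ii) uses noise of high dimension only to produce the factor $m\log(1/r)$ and the assertion about policies. The power of $N$ in \eqref{rates} already appears for one fixed scalar problem with one unknown parameter.

\begin{example}[Gaussian noise]\label{ex-gauss}
Let $L>1$ and $\X=[0,1]$, let $\U$ be a single point, and let $c=\Phi=\min\{1,[Lx+\xi]_+\}$. Suppose that $\xi$ is normal with unit variance and unknown mean $\theta$, and put $\nu:=\VaR^P_\alpha(\xi)$. The Bellman operator preserves continuous nondecreasing functions, and quantiles commute with such functions. Hence $V$ is the discounted cost of the deterministic system in which $\xi$ is replaced by $\nu$.

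For any $\nu\in(1-L,0]$ this system has the equilibrium $x^*:=-\nu/(L-1)\in[0,1)$. If $\theta$ is increased by $r$, the trajectory from $x^*$ becomes $\min\{1,x^*+r(1+\cdots+L^t)\}$, $t\ge0$. So $V(x^*)$ increases by at least $(1-x^*)\Psi(r)$. For $r:=2/(3\sqrt N)$, Pinsker's inequality bounds the total variation distance between the two laws of the sample by $r\sqrt N/2=1/3$. By \eqref{omega}, under one of the two means every estimator of $V(x^*)$ has error at least
\[
\tfrac12(1-x^*)\,\beta H\,\big(2/(3\sqrt N)\big)^\gamma
\]
with probability at least $1/3$.

In particular, take $\nu=0$. To guarantee an error less than $H/10$ with probability $3/4$, one needs
\[
N\ge\tfrac49(5\beta)^{2/\gamma},\qquad\text{where }\ 2/\gamma\sim2H\log L\ \text{ as }\beta\uparrow1.
\]
For $L=1.5$ and $\beta=0.99$ this is more than $10^{55}$ observations.
\end{example}

\begin{remark}
We can now return to \cite[Remark 3.2]{SL}. Theorem \ref{th-minimax} replaces the growth condition by \eqref{cheeger}, which involves only the noise. A density of $Z^V_{x,u}$ is not needed. It also need not exist, since in Example \ref{ex-gauss} this variable has atoms.

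Let the required accuracy be a fixed small fraction of $H$. If $L<1$, then \eqref{psilin} and \eqref{nupper} give a sample size independent of $\beta$, as was anticipated there. If $L=1$, they give a sample size of order $H^2\log H$. If $L>1$, Example \ref{ex-gauss} shows that the sample size must be exponential in $H$.
\end{remark}

\begin{remark}
The lower bounds concern the worst initial state, as does the sup-norm criterion of \cite{SL}. In Example \ref{ex-gauss} a bad state exists for a whole interval of levels $\alpha$, but it moves with $\alpha$. At one fixed state $x$, most levels are easier. Indeed, $V_a(x)\in[0,H]$ is nonincreasing in $a$, and so
\[
\int_\eta^{1-\eta}\big[V_{a-\eta}(x)-V_{a+\eta}(x)\big]\,da\le2H\eta.
\]
Hence, for any $P$ and $\e>0$, inequality \eqref{sandwich} bounds the error at $x$ by $\e+2\Psi(r)$ for all $\alpha$ outside a set of Lebesgue measure at most $2H\eta/\e$.
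\end{remark}

\section{General risk functionals}\label{sec-general}

We now identify the property of the Value-at-Risk which causes the exponential sample size. Let $\R^P$ be as in \eqref{bell} for every $P$, and suppose that it is law invariant. That is, $\R^P(Z)=\rho(F)$, where $F$ is the cdf of $Z$ and $\rho$ does not depend on $P$. Define
\[
\vartheta(\eta,K):=\sup\big\{|\rho(F_1)-\rho(F_0)|:\ F_0,F_1\text{ are cdfs of laws on }[0,K],\ \|F_1-F_0\|_\infty\le\eta\big\}.
\]
Note that $\vartheta(\eta,K)\le K$.

Fix $L>1$, $D\ge1$, $n\ge2$ and $m\ge1$. We say that a method of estimation $\tilde V$ is {\em polynomial} on a class $\cM$ of distributions if there is $C\ge1$ with the following property. For all $\beta,\e\in(0,1)$, every problem, every $P\in\cM$ and every $N\ge(CH/\e)^C$, we have $\|\tilde V-V\|_\infty<\e$ with probability at least $3/4$.

\begin{theorem}\label{th-general}
The following are equivalent.
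\begin{itemize}
\item[\rm(a)] SAA is polynomial on the class of all distributions.
\item[\rm(b)] Some method is polynomial on the class of uniform distributions on $[\theta,\theta+1]$, $\theta\in\bbr$.
\item[\rm(c)] There are $C_0\ge1$ and $\tau>0$ such that $\vartheta(\eta,K)\le C_0K^2\eta^\tau$ for all $\eta\in(0,1]$ and $K\ge1$.
\end{itemize}
\end{theorem}

In a one stage Lipschitz problem with noise as in (b), every risk functional is easy to estimate, because the optimal value is Lipschitz in $\theta$. The theorem says that this advantage is lost in the dynamic problem: a functional which is tractable for this one parameter family is already tractable for all distributions.

\begin{proof}
Clearly (a) implies (b).

Suppose that (c) holds, and consider the finite model with parameter $r$. There are at most $M(r)$ random variables $c(x,u,\cdot)+\beta\bar V(\pr(\Phi(x,u,\cdot)))$. They take values in $[0,H]$ and do not depend on the sample. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma}, an empirical cdf is at sup-distance greater than $\eta$ from the true cdf with probability at most $2e^{-2N\eta^2}$. So with probability at least $1-2M(r)e^{-2N\eta^2}$, the empirical Bellman operator of the finite model moves $\bar V$ by at most $\vartheta(\eta,H)$. By contraction and Lemma \ref{lem-net}, we then have
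\[
\|\hat V_N-V\|_\infty\le H\vartheta(\eta,H)+2\Psi(r).
\]
Choose
\[
\eta:=\Big(\frac{\e}{4C_0H^3}\Big)^{1/\tau},\qquad T:=\lceil H\log(8H/\e)\rceil,\qquad r:=\frac{\e}{8T^2L^T}.
\]
Then $\Psi(r)\le T^2L^Tr+H\beta^T\le\e/4$, and the error is at most $3\e/4$. It suffices to take $N\ge\log(8M(r))/(2\eta^2)$, which is bounded by a polynomial in $H/\e$. This proves (a).

Suppose that (b) holds with constant $C$. We use the dynamics to stretch a small Lipschitz function of the noise into an approximation of an arbitrary quantile function. Let $K\ge1$ and $\eta\in(0,1/9]$. Put $N:=\lfloor1/(9\eta)\rfloor\ge1/(18\eta)$, and choose $\beta$ so that $H=2(K+t_\eta)$, where $t_\eta=\lceil\log(1/\eta)/\log L\rceil$. Then $\beta^{t_\eta}\ge1-t_\eta/H\ge1/2$, and \eqref{omega} gives $\omega(\eta)\ge K$.

Let $F_0,F_1$ be as in the definition of $\vartheta(\eta,K)$, with $\rho(F_1)\ge\rho(F_0)$. Let $q_0,q_1$ be their left quantile functions on $(0,1]$. Extend $q_0$ by $0$ on $(-\infty,0]$ and by $K$ on $(1,\infty)$. Since $F_1\ge F_0-\eta$, we have $q_1(s)\le q_0(s+\eta)$ for $s\in(0,1)$.

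The function $\omega$ is continuous and strictly increasing on $[0,\eta]$, with $\omega(0)=0$. We can therefore define $f(i\eta):=\omega^{-1}(q_0(i\eta))\in[0,\eta]$ for integer $i$, and extend $f$ to $\bbr$ by linear interpolation. This function is nondecreasing. It is $1$-Lipschitz, because its values lie in $[0,\eta]$ and the nodes are at distance $\eta$. Moreover,
\begin{equation}\label{interp}
q_0(s-\eta)\le\omega(f(s))\le q_0(s+\eta),\quad s\in\bbr.
\end{equation}

Let $\U$ be a single point and $\Xi:=\bbr$. Let $\X:=[0,1]^2$ with the max-norm, viewed as a subset of $\bbr^n$. For $x=(y,v)$ set
\[
c(x,\xi):=\min\big\{1,\ \max\{Ly,\ \min\{v,f(\xi)\}\}\big\},\qquad\Phi(x,\xi):=(c(x,\xi),0).
\]
Assumption \ref{ass} holds because $L>1$. From a state $(y,0)$ the evolution is deterministic, and $y+\beta V(y,0)=\omega(y)$. From $(0,1)$ the system moves to $(f(\xi),0)$ at cost $f(\xi)$. Hence
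\[
V(0,1)=\R^P\big[\omega(f(\xi))\big].
\]
Let $S$ be uniform on $(0,1)$. If $\xi=S-\eta$, then \eqref{interp} gives $\omega(f(\xi))\le q_0(S)$, and so $V(0,1)\le\rho(F_0)$. If $\xi=S+2\eta$, then $\omega(f(\xi))\ge q_0(S+\eta)\ge q_1(S)$, and so $V(0,1)\ge\rho(F_1)$. The two laws of the sample are at total variation distance at most $3\eta N\le1/3$.

Put $\e:=CHN^{-1/C}$. If $\e<1$, then (b) and the two point argument give $\rho(F_1)-\rho(F_0)\le2\e$. If $\e\ge1$, this difference is at most $K\le K\e$. In both cases,
\[
\vartheta(\eta,K)\le2K\e\le4CK(K+t_\eta)(18\eta)^{1/C}.
\]
Since $t_\eta$ is logarithmic in $1/\eta$, this implies (c) with $\tau=1/(2C)$ for $\eta\le1/9$. For larger $\eta$ it suffices to use $\vartheta(\eta,K)\le K$.
\end{proof}

\begin{example}
For $0\le a<b\le1$ consider the functional $(b-a)^{-1}\int_a^b\VaR^P_s(Z)\,ds$. For $a=0$ this is the Average Value-at-Risk, which includes the expectation. For $a>0$ it is the nonconvex averaged quantile considered in \cite{CDS}. Since $\int_0^1|q_1-q_0|=\int_0^K|F_1-F_0|$, we have $\vartheta(\eta,K)\le K\eta/(b-a)$. Thus averaging the Value-at-Risk over any fixed window of levels makes the sample complexity polynomial.

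On the other hand, the mixture $(1-\lambda)\bbe^P+\lambda\VaR^P_\alpha$, with $\lambda\in(0,1]$, has $\vartheta(\eta,K)\ge\lambda K$. To see this, compare laws on $\{0,K\}$ whose masses at $K$ are $\alpha$ and slightly more than $\alpha$. So no method is polynomial, however small $\lambda$ is. Condition (c) also fails for the convex functional $\log\bbe^P[e^Z]$. Moving mass $e^{-K/2}$ from $0$ to $K$ shows that $\vartheta(e^{-K/2},K)\ge K/2$. This agrees with the exponential bounds known for that functional in finite models (see \cite{BMT}).
\end{example}

\end{document}
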